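\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\1{\mathbf{1}}
\def\d{{\rm d}}
\def\tr{{\rm tr}\,}
\begin{document}

\title{On Necessary and Sufficient Conditions for Asymptotically Distribution Free Tests for Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotically distribution free tests for the trend of a scalar diffusion rest on the convergence of a marked empirical process to the Wiener process. We determine exactly when this convergence holds. No ergodicity, recurrence or smoothness is assumed, and the model may vary with the observation time $T$. The necessary and sufficient condition is that the longest interval which the trajectory crosses in both directions has length $o_P(\sqrt T)$ in the metric $\d x/\sigma(x)$. An equivalent condition is that one nonnegative first moment tends to zero. The criterion is observable, and checking it on the data controls the size of the test uniformly over all scalar diffusions. We also obtain asymptotically distribution free tests with a parametric hypothesis for ergodic, null recurrent and transient processes.
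\end{abstract}

\section{Introduction}

A goodness of fit test can be applied only if its threshold is known. For i.i.d.\ observations with a continuous distribution function $F_0$, the empirical process in the scale $t=F_0(x)$ converges to the Brownian bridge. The Cram\'er--von Mises and Kolmogorov--Smirnov tests are therefore {\it asymptotically distribution free} (ADF): one table of thresholds serves all models. An atom of $F_0$ changes the limit, so we know exactly where this theory applies. If a parameter is estimated, the limit depends on the model \cite{Dar}, and the ADF property is restored by the transformations of Khmaladze \cite{Kh81}, \cite{Kh16}.

Suppose now that we observe a diffusion process
\begin{equation}\label{sde}
\d X_t=S(X_t)\,\d t+\sigma(X_t)\,\d W_t,\qquad 0\le t\le T,
\end{equation}
and test a hypothesis about $S$. Put $\hat F_T(x)=T^{-1}\int_0^T\1_{\{X_t\le x\}}\d t$, and define the process $R_T(s)$, $0\le s\le1$, by
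\begin{equation}\label{R}
R_T\bigl(\hat F_T(x)\bigr)=\frac1{\sqrt T}\int_0^T\frac{\1_{\{X_t\le x\}}}{\sigma(X_t)}\,\bigl[\d X_t-S(X_t)\,\d t\bigr].
\end{equation}
The right side is the marked empirical process of Negri and Nishiyama \cite{NN}. Kutoyants \cite{Kut13} arrived at it by a linear transformation of the local time estimator of the invariant density. In the ergodic case their results give
\begin{equation}\label{adf}
R_T\Longrightarrow w,\qquad \int_0^1R_T(s)^2\,\d s\Longrightarrow\int_0^1w(s)^2\,\d s,
\end{equation}
where $w$ is a Wiener process. Kleptsyna and Kutoyants \cite{KK} constructed an ADF test for a parametric family of ergodic diffusions. High frequency observations are treated in \cite{TN}.

For a fixed ergodic diffusion, van der Vaart and van Zanten \cite{VZ} characterized the classes of functions for which the uniform central limit theorem holds. Nonasymptotic bounds are given in \cite{AS}. For null recurrent processes there are limit theorems for integrable additive functionals \cite{Ke}, \cite{HL}, but the integrand in \eqref{R} is not of this kind. It is also known that \eqref{adf} can fail. For Brownian motion, $R_T$ has the law of the Vervaat transform of $w$ \cite{AFP}, and non-Gaussian limits are usual in unit root models \cite{CZ}. To our knowledge, the diffusions which satisfy \eqref{adf} have not been described.

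The goal of this work is to describe them. Say that $[x,y]$ is {\it crossed in both directions} if, during $[0,T]$, the trajectory passes at least once from $x$ to $y$ and at least once from $y$ to $x$. Put
$$
\Delta_T=\frac1{\sqrt T}\,\sup\left\{\int_x^y\frac{\d z}{\sigma(z)}:\ [x,y]\ \hbox{is crossed in both directions}\right\}.
$$
We prove that, for an arbitrary sequence of models \eqref{sde},
$$
R_T\Longrightarrow w\qquad\hbox{if and only if}\qquad\Delta_T\to0\ \hbox{ in probability}
$$
(Theorem \ref{T2}). Thus the trajectory has to be monotone at the scale $\sqrt T$. An ergodic trajectory qualifies because it is constant at this scale. Since $\Delta_T$ is a statistic, the criterion can be checked on the data (Theorem \ref{T3}). The parametric hypothesis is treated in Theorem \ref{T4}.

\section{Assumptions and Preliminaries}

We need one condition on the model.

\medskip
${\cal D}.$ {\it The functions $S$, $\sigma>0$ and $1/\sigma$ are Borel and locally bounded, and the solution of \eqref{sde} does not explode.}
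\medskip

The weak solution is then unique. The coefficients, the law of $X_0$, the time $T$ and the functions $g$ below may all depend on an index $n$, which we omit. All limits are taken as $n\to\infty$.

Let $g:\RR\to\RR^m$ be Borel and locally bounded. Put
$$
\xi_t(x)=\int_0^tg(X_r)\1_{\{X_r\le x\}}\d W_r,\qquad
Q_t(x)=\int_0^tg(X_r)g(X_r)^*\1_{\{X_r\le x\}}\d r .
$$
We take the version of $\xi$ which is continuous in $(t,x)$. It exists by the same argument as for the local time \cite[VI.1]{RY}, and $\xi_t$ is constant on the intervals where $\tr Q_t$ is constant. We can therefore define continuous processes $Z_t(s)$ and $\Gamma_t(s)$, $s\ge0$, by
$$
Z_t(s)=\xi_t(x),\quad\Gamma_t(s)=Q_t(x)\qquad\hbox{if}\quad\tr Q_t(x)=s\wedge\tr Q_t(\infty).
$$
Let $\ell(\d x)=|g(x)|\,\d x/\sigma(x)$, and let $\Delta(g)$ be the supremum of $\ell([x,y])$ over the intervals crossed in both directions. For $g=T^{-1/2}$ we have $Z_T=R_T$ on $[0,1]$ and $\Delta(g)=\Delta_T$.

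Suppose that we add to the occupation measure a positive measure which gives $|g|^2$ the integral $\eta$. Then $\Gamma$ changes by at most $2\eta$, because the part gained and the part displaced both have trace at most $\eta$. In particular, for $t<T$ and $\eta=\int_t^T|g(X_r)|^2\d r$,
\begin{equation}\label{cmp}
|\Gamma_T(s)-\Gamma_t(s)|\le2\eta,\quad
|Z_T(s)-Z_t(s)|\le\sup_x|\xi_T-\xi_t|+\sup_{|s'-s|\le\eta}|Z_t(s')-Z_t(s)|.
\end{equation}

{\it Normalization.} These objects do not change if we rescale the time (multiplying $g$ by $\sqrt T$), or if we replace $X$ by its image under the scale function. In the proofs we therefore take $T=1$ and
$$
\d X_t=\rho(X_t)^{-1/2}\d W_t,\qquad\ell(\d y)=|g|\sqrt\rho\,\d y
$$
on an interval. We work conditionally on $X_0$ and put the origin at $X_0$. The bounds obtained do not depend on $X_0$ and can be averaged over it. The local time $L_t^y$ satisfies $\int_0^tf(X_r)\,\d r=\int f(y)L_t^y\rho(y)\,\d y$.

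We say that we {\it localize} if in \eqref{sde} we put $S=0$ and $\sigma=1$ outside a bounded interval which $X$ leaves before $T$ with probability at most $1/n$. The localized process is recurrent, and its state space in the natural scale is $\RR$.

Let $k$ be a locally bounded function with $\inf k>0$. Put $\mu(\d y)=k\rho\,\d y$ and $K_t=\int_0^tk(X_r)\,\d r$, and let $\zeta_y$ be the hitting time of $y$. We use the following classical facts \cite[Ch.~II]{BS}. The equation $f''=2k\rho f$ has positive convex solutions $\psi$ (increasing) and $\varphi$ (decreasing) such that $\Ex_xe^{-K_{\zeta_y}}$ equals $\psi(x)/\psi(y)$ for $x<y$ and $\varphi(x)/\varphi(y)$ for $x>y$. Put
$$
u=\frac{\psi'}\psi,\quad v=-\frac{\varphi'}\varphi,\quad p=\frac u{u+v},\quad q=\frac{uv}{u+v},\quad G=\frac2{u+v},\quad e^{-a(y)}=\Ex\,e^{-K_{\zeta_y}}.
$$
The functions $u,v,q$ increase with $k$, and
\begin{equation}\label{green}
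\Ex_y\int_0^\infty e^{-K_t}\,\d L_t^y=G(y),\qquad
\Ex_y\int_0^\infty e^{-K_t}\1_{\{X_t<y\}}\,\d K_t=p(y).
\end{equation}
We have $a'=u$ for $y>0$ and $a'=-v$ for $y<0$. Also $u'=2k\rho-u^2$ and $v'=v^2-2k\rho$. Hence
\begin{equation}\label{alg}
q\le|a'|,\qquad qG=2p(1-p),\qquad Gk\rho=p'+q .
\end{equation}

Suppose that $X$ is recurrent, and let $\tau=\tau(z,l)=\inf\{t:L_t^z>l\}$. Then $\Ex\,e^{-K_\tau}=e^{-a(z)-l/G(z)}$. By the occupation formula, for any measurable process $\Psi\ge0$,
\begin{equation}\label{zl}
\Ex\int_0^\infty\Psi_t\,\d t=\int\!\!\int\Ex\,\Psi_{\tau(z,l)}\;\rho(z)\,\d z\,\d l .
\end{equation}
The Ray--Knight theorems \cite[XI.2]{RY} state that $L^\pm(y)=L_\tau^{z\pm y}$, $y\ge0$, are independent squared Bessel processes started at $l$. The dimension is $2$ at the levels between $z$ and $0$, and it is $0$ elsewhere. Let $2N^\pm$ be the martingale part of $L^\pm$, so that $\d\langle N^\pm\rangle=L^\pm\d y$. Tanaka's formula gives
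\begin{equation}\label{rk}
\int_0^\tau f(X_t)\,\d W_t=\int_0^\infty(f\sqrt\rho)(z+y)\,\d N^+(y)-\int_0^\infty(f\sqrt\rho)(z-y)\,\d N^-(y)
\end{equation}
when $f\sqrt\rho$ is the indicator of a bounded interval. By approximation, \eqref{rk} holds for all locally bounded $f$. These martingales in the space variable are well known \cite{Wal}, \cite{AHS}.

We need two more properties of squared Bessel processes (\cite{PY}, \cite[XI.1]{RY}). First, let $L$ have dimension $0$ and start from $l$ at the level $y$. Then $\Ex\exp(-\int L\,\d\mu)$ equals $e^{-lv(y)/2}$ if $L$ runs upwards, and $e^{-lu(y)/2}$ if it runs downwards. Second, these processes are additive in the initial value and in the dimension. The process of dimension $0$ started at $l$ is the sum of a Poisson process of excursions $\omega$ with intensity $l\,{\bf n}(\d\omega)$. The measure ${\bf n}$ has the transition probabilities of dimension $0$, and
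\begin{equation}\label{exc}
\int\omega(r)\,{\bf n}(\d\omega)=1,\qquad\int\omega(r)\omega(r')\,{\bf n}(\d\omega)=4r,\qquad0<r\le r' .
\end{equation}

\begin{lemma}\label{L1}
If $X$ is recurrent, then for any measurable $\Psi\ge0$
\begin{equation}\label{transfer}
\Ex\int_0^1\Psi_t\,\d t\le20\,\sup_{z,l}\left(\Ex\,\Psi_\tau^2\1_{\{\tau\le1\}}\right)^{1/2}.
\end{equation}
There is a universal constant $C$ such that, for any model satisfying ${\cal D}$, any Borel $|f|\le1$ and any $t>0$,
\begin{equation}\label{max}
\Ex\sup_{t'\le t}\sup_x\left|\int_0^{t'}f(X_r)\1_{\{X_r\le x\}}\d W_r\right|^2\le Ct .
\end{equation}
\end{lemma}
{\bf Proof.} Take $k=1$. We have $\Pb(\tau\le1)\le e^{1-a(z)-l/G(z)}$. By \eqref{zl} and the Cauchy--Schwarz inequality, \eqref{transfer} holds with the constant
$$
2\sqrt e\int e^{-a/2}G\rho\,\d z=2\sqrt e\int e^{-a/2}(p'+q)\,\d z .
$$
On each half-line $e^{-a/2}\le1$ is monotone and $0\le p\le1$, so the term with $p'$ contributes at most $1$. The term with $q\le|a'|$ contributes at most $2$. The constant is thus at most $12\sqrt e<20$.

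Let $D_t$ be the supremum over $x$ of the modulus of the integral in \eqref{max}, taken up to $t$. By \eqref{rk}, $D_\tau$ is at most twice the sum of the suprema of two continuous local martingales whose brackets do not exceed $\tau$. Hence $\Ex D_\tau^4\1_{\{\tau\le1\}}\le C$, and \eqref{transfer} gives $\int_0^1\Ex D_t^2\,\d t\le C$. The process $D$ is a submartingale, so Doob's inequality yields \eqref{max} for $t=1/2$. Other values of $t$ follow by scaling. Non-recurrent models follow by localization and Fatou's lemma. \hfill$\Box$

\section{Main Result}

We first show that, for a nearly monotone trajectory, the occupation measure behaves as a design independent of the noise. Introduce the following conditions.

\medskip
${\cal A}_1.$ {\it $\int_0^T|g(X_t)|^2\d t=O_P(1)$.}

${\cal A}_2.$ {\it For every $\eta>0$, $\ \lim_{\delta\to0}\limsup_n\Pb\bigl(\int_{(1-\delta)T}^T|g(X_t)|^2\d t>\eta\bigr)=0$.}

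${\cal A}_3.$ {\it $\Delta(g)\to0$ in probability.}
\medskip

For $g=T^{-1/2}$ the first two conditions hold automatically.

Let ${\cal C}$ be the set of laws of pairs $(Z,\Gamma)$ of continuous processes on $[0,\infty)$, starting at zero, with two properties. The matrix function $\Gamma$ is nondecreasing, with $1$-Lipschitz trace. Conditionally on $\Gamma$, the process $Z$ is centered Gaussian with independent increments and covariance $\Gamma$. The second property means that
\begin{equation}\label{char}
\Ex\bigl[F(\Gamma)({\cal E}-1)\bigr]=0,\qquad
{\cal E}=\exp\left\{i\int\beta^*\d Z+\frac12\int\beta^*\,\d\Gamma\,\beta\right\},
\end{equation}
for all bounded Lipschitz $F$ and all step functions $\beta$ with compact support. For the locally uniform topology, ${\cal C}$ is tight by Kolmogorov's criterion and closed by \eqref{char}. Hence it is compact.

\begin{theorem}\label{T1}
Let the conditions ${\cal D}$ and ${\cal A}_1$--${\cal A}_3$ be fulfilled. Then the laws of $(Z_T,\Gamma_T)$ are tight, and all their limit points belong to ${\cal C}$.
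\end{theorem}
{\bf Proof.} We localize and take $k=\max(1,|g|^2)$. The proof has four steps. First we express ${\cal A}_3$ through the function $p$. Then we bound the covariance between a function of the occupation measure and the martingales $N^\pm$. This gives the theorem at a slightly randomized time, and the last step removes the randomization.

\medskip
{\it Step 1.} For $t\le\infty$ and a Borel set $I$, put
$$
\pi_t(y)=\Ex\bigl[e^{-K_{\zeta_y}};\,\zeta_y\le t\bigr]\le e^{-a(y)},\qquad
\kappa_t(I)=\int_I\pi_t\,p(1-p)\,\d\ell,\qquad\kappa_t=\kappa_t(\RR).
$$
By the strong Markov property, \eqref{green} and \eqref{alg},
\begin{equation}\label{Jk}
\int_Iq(y)\,\Ex\int_0^te^{-K_r}\d L_r^y\;\ell(\d y)\le2\kappa_t(I).
\end{equation}
The next lemma does not use recurrence.

\begin{lemma}\label{L2}
We have $\kappa_\infty\le1/2$. For any $\varepsilon,\delta\in(0,1/2)$ there is $c=c(\varepsilon,\delta)>0$ with the following property. If $I$ is an interval with an endpoint at $0$ and $\kappa_{1-\delta}(I)\ge\varepsilon$, then for some $y\in I$
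$$
\Pb(\zeta_y\le1-\delta)\ge c,\qquad\Pb\bigl(\Delta(g)\ge c\mid\zeta_y\le1-\delta\bigr)\ge1-\varepsilon .
$$
\end{lemma}
{\bf Proof.} By \eqref{green}, $\int e^{-a}G|g|^2\rho\,\d y\le\Ex\int_0^\infty e^{-K_t}\d K_t=1$. The Cauchy--Schwarz inequality and \eqref{alg} give, for any Borel set $B$,
$$
4\kappa_t(B)^2=\left(\int_B\pi_t\,qG|g|\sqrt\rho\,\d y\right)^2\le\int_B\pi_t\,q^2G\,\d y\le2\int_B\pi_t\,p(1-p)\,|a'|\,\d y .
$$
Since $\int e^{-a}|a'|\,\d y\le2$, we get $\kappa_\infty\le1/2$. For $B=\{\pi_{1-\delta}\,p(1-p)<\gamma\}$, the right side is at most $4\int_0^\infty\min(\gamma,e^{-r})\,\d r$. Choose $\gamma=\gamma(\varepsilon)$ so that $\kappa_{1-\delta}(B)\le\varepsilon/2$.

We may assume that $I\subset[0,\infty)$. The set $I\setminus B$ has $\ell$-measure at least $2\varepsilon$. On this set $\pi_{1-\delta}\ge\gamma$, $v/u\le1/\gamma$ and $a\le\ln(1/\gamma)$. Given $\nu>0$, split it into at most $1+\nu^{-1}\ln(1/\gamma)$ parts on which $a$ varies by at most $\nu$. One of the parts contains points $y<y'$ with
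$$
\ell([y,y'])\ge c_1=\frac\varepsilon{1+\nu^{-1}\ln(1/\gamma)},\qquad\frac{\psi(y')}{\psi(y)}\le e^\nu .
$$
The convexity of $\psi$ gives $u(y)(y'-y)\le e^\nu-1$. The convexity of $\varphi$ then gives
$$
\frac{\varphi(y')}{\varphi(y)}\ge1-v(y)(y'-y)\ge1-\frac{e^\nu-1}\gamma .
$$
Let $\zeta$ be the duration of the trip from $y$ to $y'$ and back. Since $k\ge1$,
$$
\Ex_ye^{-\zeta}\ge\Ex_ye^{-K_\zeta}\ge e^{-\nu}\bigl(1-(e^\nu-1)/\gamma\bigr).
$$
For small $\nu=\nu(\varepsilon,\delta)$ this forces $\Pb_y(\zeta>\delta)\le\varepsilon$. The strong Markov property at $\zeta_y$ proves the lemma with $c=\min(c_1,\gamma)$. \hfill$\Box$

\medskip
Applying the lemma to the two half-lines, we obtain
\begin{equation}\label{kD}
\kappa_{1-\delta}\le2\varepsilon+c^{-1}\,\Pb\bigl(\Delta(g)\ge c\bigr).
\end{equation}
Thus ${\cal A}_3$ implies that $\kappa_{1-\delta}$, averaged over $X_0$, tends to zero for every $\delta$.

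\medskip
{\it Step 2.} Fix $z$ and $l$, and write $L=(L_\tau^y,\,y\in\RR)$. Let ${\cal G}_y$ be generated by $L^-$ and by $L^+(r)$, $r\le y$.

\begin{lemma}\label{L3}
Let $\Phi$ be a bounded measurable functional and let $\Omega_0$ be a measurable set of functions. Suppose that
\begin{equation}\label{lip}
|\Phi(f+\omega)-\Phi(f)|\le\1_{\Omega_0}(f)\left(1-e^{-\int\omega\,\d\mu}\right)
\end{equation}
for all continuous $f,\omega\ge0$ with compact support. Then, for any bounded ${\cal G}$-predictable complex process $h$ which vanishes outside a compact interval,
$$
\left|\Ex\,\Phi(L)\int h\,\d N^+\right|\le\Ex\,\1_{\Omega_0}(L)\int|h(y)|\,v(z+y)\,L^+(y)\,\d y .
$$
The same bound holds for $N^-$, with $u(z-y)$ in place of $v(z+y)$ and with $L^+$ and $L^-$ exchanged.
\end{lemma}
{\bf Proof.} Both sides are continuous in $h\in L^2(L^+(y)\,\d y\,\d\Pb)$, so we may take $h$ elementary. Split its intervals of constancy into intervals $(y,y+\varepsilon]$ of small length. Conditionally on ${\cal G}_y$,
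$$
L^+(y+\cdot)=\sum_j\omega_j+Y+Y',
$$
with three independent terms. The $\omega_j$ form a Poisson process with intensity $L^+(y)\,{\bf n}$. The squared Bessel processes $Y$ and $Y'$ start from zero. The process $Y$ carries the dimension of $L^+$ on $(y,y+\varepsilon]$, and $Y'$ carries it afterwards. Then
$$
2\bigl[N^+(y+\varepsilon)-N^+(y)\bigr]=\Bigl[\sum_j\omega_j(\varepsilon)-L^+(y)\Bigr]+\bigl[Y(\varepsilon)-\Ex Y(\varepsilon)\bigr].
$$
Below, $\omega$ and $Y$ are placed above the level $z+y$, and the $O(\cdot)$ terms are uniform for $y$ in a compact set.

By the Mecke formula for Poisson processes and \eqref{exc}, the conditional covariance of $\Phi(L)$ with the first bracket is
$$
L^+(y)\int\omega(\varepsilon)\,\Ex\bigl[\Phi(L+\omega)-\Phi(L)\mid{\cal G}_y\bigr]\,{\bf n}(\d\omega).
$$
The Markov property of ${\bf n}$ at $\varepsilon$ and \eqref{exc} give
\begin{align*}
\int\omega(\varepsilon)\bigl(1-e^{-\int\omega\d\mu}\bigr)\d{\bf n}
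&\le\int\omega(\varepsilon)\Bigl[C\int_0^\varepsilon\omega(r)\,\d r+\tfrac12v(z+y+\varepsilon)\,\omega(\varepsilon)\Bigr]\d{\bf n}\\
&=2\varepsilon\,v(z+y)+O(\varepsilon^2).
\end{align*}
By \eqref{lip}, the modulus of this covariance is therefore at most
$$
L^+(y)\,\Pb(L\in\Omega_0\mid{\cal G}_y)\,\bigl[2\varepsilon\,v(z+y)+O(\varepsilon^2)\bigr].
$$

In the covariance with the second bracket we may replace $\Phi(L)$ by $\Phi(L)-\Phi(L-Y)$, because $L-Y$ is independent of $Y$. Given $Y(r)$, $r\le\varepsilon$, the mean modulus of this difference is at most $C\int_0^\varepsilon Y(r)\,\d r+CY(\varepsilon)$. Since $\Ex Y(r)^2=O(\varepsilon^2)$ for $r\le\varepsilon$, this covariance is $O(\varepsilon^2)$.

It remains to multiply by the value of $h$ on $(y,y+\varepsilon]$, sum over the intervals and let the mesh tend to zero. \hfill$\Box$

\medskip
{\it Step 3.} Fix $\delta\in(0,1/2)$. Let $t$ be a random time, independent of $X$, with a Lipschitz density $\chi$ supported by $[1-2\delta,1-\delta]$. Define $(Z_t^\pm,\Gamma_t^\pm)$ in the same way as $(Z_t,\Gamma_t)$, but accumulate the levels from $X_t$ upwards $(+)$ or downwards $(-)$. If $\alpha=\tr\Gamma_t^-(\infty)$, then
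\begin{equation}\label{glue}
Z_t(s)=Z_t^-(\alpha)-Z_t^-\bigl((\alpha-s)_+\bigr)+Z_t^+\bigl((s-\alpha)_+\bigr),
\end{equation}
and the same formula holds for $\Gamma_t$.

By \eqref{rk}, the processes $Z_\tau^\pm$ are continuous martingales with brackets $\Gamma_\tau^\pm$, and these brackets have $1$-Lipschitz traces. They are therefore tight, uniformly in $z$, $l$ and the model. Apply \eqref{transfer} to the indicator of the complement of a compact set. It follows that $(Z_t^\pm,\Gamma_t^\pm)$ is tight at the random time $t$ as well.

Let $F$ be bounded and Lipschitz. Let ${\cal E}_t^\pm$ be the exponentials \eqref{char} built from $(Z_t^\pm,\Gamma_t^\pm)$ and from step functions $\beta^\pm$. They are bounded by a constant. Let $\chi_M$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $[0,M-1]$ and to $0$ on $[M,\infty)$. The variable
$$
\Phi=\chi(\tau)\,\chi_M(K_\tau)\,F(\Gamma_\tau^-,\Gamma_\tau^+)
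$$
is a functional of $L$. Since $k\ge\max(1,|g|^2)$, adding $\omega$ to $L$ changes each of $\tau$, $K_\tau$, $\Gamma_\tau^\pm$ by at most $2\int\omega\,\d\mu$. Hence $\Phi/C$ satisfies \eqref{lip} with $\Omega_0=\{\tau\le1-\delta,\ K_\tau\le M\}$. Here and below, $C$ depends only on $\chi$, $M$, $F$ and $\beta^\pm$.

Write ${\cal E}^-{\cal E}^+-1={\cal E}^-({\cal E}^+-1)+({\cal E}^--1)$. By \eqref{rk} and It\^o's formula, at the time $\tau$ these two terms are integrals $\int h\,\d N^\pm$ with $|h|\le C|g|\sqrt\rho$. We apply Lemma \ref{L3} on $[0,y]$ and let $y\to\infty$. This gives
$$
\bigl|\Ex\,\Phi\,({\cal E}_\tau^-{\cal E}_\tau^+-1)\bigr|\le C\,\Ex\,\1_{\Omega_0}\int_0^\tau\frac{|g|}{\sqrt\rho}(X_r)\bigl[v(X_r)\1_{\{X_r>z\}}+u(X_r)\1_{\{X_r<z\}}\bigr]\d r .
$$

Now integrate over $(z,l)$ by \eqref{zl}, so that $\tau$ becomes $t$ and $z$ becomes $X_t$. On the right we use $\1_{\{K_t\le M\}}\d t\le e^{M-K_t}\d K_t$ and integrate over $t>r$ first. By the Markov property at $r$ and \eqref{green}, the square bracket is then replaced by $e^{-K_r}[vp+u(1-p)](X_r)=2e^{-K_r}q(X_r)$. Together with \eqref{Jk}, this yields, for the random time $t$,
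\begin{align*}
\bigl|\Ex\,\chi_M(K_t)F(\Gamma_t^-,\Gamma_t^+)({\cal E}_t^-{\cal E}_t^+-1)\bigr|
&\le C\,\Ex\int_0^{1-\delta}e^{-K_r}\frac{q|g|}{\sqrt\rho}(X_r)\,\d r\\
&\le2C\,\kappa_{1-\delta}.
\end{align*}

After averaging over $X_0$, the right side tends to zero by Step 1. By ${\cal A}_1$, the factor $\chi_M$ can be removed by letting $M\to\infty$. So in any limit, conditionally on $(\Gamma^-,\Gamma^+)$, the processes $Z^\pm$ are independent and centered Gaussian, with independent increments and covariances $\Gamma^\pm$. The variable $\alpha$ is tight by ${\cal A}_1$, and the map \eqref{glue} is continuous. Therefore $(Z_t,\Gamma_t)$ is tight, and its limit points belong to ${\cal C}$.

\medskip
{\it Step 4.} In the clock $K$, the process $X$ is a diffusion with $k\rho$ in place of $\rho$. We apply \eqref{max} to this diffusion after the time $t$, taking for $f$ the coordinates of $g/\sqrt k$. This gives
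$$
\Pb\Bigl(\sup_x|\xi_1(x)-\xi_t(x)|>\varepsilon\Bigr)\le\Pb(K_1-K_{1-2\delta}>\eta)+Cm\,\eta/\varepsilon^2 .
$$
In the limit $n\to\infty$, the modulus of continuity of $Z_t$ is controlled by the compact set ${\cal C}$, which does not depend on $\delta$. By \eqref{cmp} and ${\cal A}_2$, the locally uniform distance between $(Z_1,\Gamma_1)$ and $(Z_t,\Gamma_t)$ therefore tends to zero in probability when $n\to\infty$ and then $\delta\to0$. Thus the Prokhorov distance from the law of $(Z_1,\Gamma_1)$ to ${\cal C}$ tends to zero. Theorem \ref{T1} is proved. \hfill$\Box$

\medskip
Let ${\sf e}$ be an exponential variable with mean $T$, independent of $X$, and put $p_T(x)=\Pb_x(X_{\sf e}<x)$. We can now state the main result.

\begin{theorem}\label{T2}
Let the condition ${\cal D}$ be fulfilled. Then always $\Ex\int_0^1R_T(s)\,\d s\ge0$, and the following statements are equivalent.
\begin{itemize}
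\item[(a)] $R_T\Longrightarrow w$ in $C[0,1]$.
\item[(b)] $\Ex\int_0^1R_T(s)\,\d s\to0$.
\item[(c)] $\Delta_T\to0$ in probability.
\item[(d)] For every $\delta\in(0,1)$,
$$
\frac1{\sqrt T}\int_{-\infty}^\infty\Pb\bigl(\zeta_x\le(1-\delta)T\bigr)\,p_T(x)\bigl(1-p_T(x)\bigr)\,\frac{\d x}{\sigma(x)}\longrightarrow0 .
$$
\end{itemize}
\end{theorem}
{\bf Proof.} Here $T=1$, $g=1$ and $\d\ell=\sqrt\rho\,\d y$. We write $u_\lambda,v_\lambda,q_\lambda$ when $k=\lambda$ is constant, and we omit the index when $\lambda=1$. Put
$$
J_t(I)=\int_Iq(y)\,\Ex L_t^y\;\ell(\d y),\qquad J_t=J_t(\RR)=\Ex\int_0^t\frac q{\sqrt\rho}(X_r)\,\d r .
$$
By \eqref{Jk}, $J_t(I)\le2e\,\kappa_t(I)$ for $t\le1$. Next we use \eqref{Jk} and the bound $\kappa_\infty\le1/2$ with the constant function $\sqrt\lambda\ge1$ in place of $g$. For any starting point this gives
$$
\Ex\int_0^\infty e^{-\lambda r}\frac{q_\lambda}{\sqrt\rho}(X_r)\,\d r\le\lambda^{-1/2}.
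$$
Take $\lambda=1/\delta$, and use $q\le q_\lambda$ and the Markov property at $1-\delta$. We obtain
\begin{equation}\label{tail}
J_1\le J_{1-\delta}+e\sqrt\delta .
\end{equation}

\begin{lemma}\label{L4}
Let $I$ be an interval and $0<\eta\le1$. The probability that a subinterval of $I$ with $\ell$-measure greater than $3\eta$ is crossed in both directions during $[0,t]$ is at most $2\eta^{-3}J_t(I)$.
\end{lemma}
{\bf Proof.} Suppose that $\ell([y-d_-,y])=\ell([y,y+d_+])=\eta$. The Cauchy--Schwarz inequality gives $d_-\,\mu([y-d_-,y])\ge\eta^2$. If $u(y)d_-<1$, then by convexity
$$
u(y)d_-\ge2d_-\int_{y-d_-}^y\frac{\psi}{\psi(y)}\,\d\mu\ge2\eta^2\bigl(1-u(y)d_-\bigr).
$$
So in all cases $u(y)d_-\ge\eta^2/2$. In the same way $v(y)d_+\ge\eta^2/2$.

By Tanaka's formula, stopped at the first visit to $y\pm d_\pm$ after $\zeta_y$, this visit occurs before $t$ with probability at most $\Ex L_t^y/(2d_\pm)$. Hence both visits occur with probability at most
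$$
\eta^{-2}\min\bigl(u(y),v(y)\bigr)\,\Ex L_t^y\le2\eta^{-2}q(y)\,\Ex L_t^y .
$$
On the event in the lemma, both visits occur for all $y$ in a subset of $I$ with $\ell$-measure at least $\eta$. Integration with respect to $\ell$ completes the proof. \hfill$\Box$

\medskip
The next lemma shows that the bias of $R_T$ has a fixed sign, so that no cancellation is possible. Put $b(t)=\Ex\,\xi_t(X_t)$. By \eqref{max}, $|b(t)|\le C\sqrt t$.

\begin{lemma}\label{L5}
If $X$ is recurrent, then $\Ex\int_0^1R_T(s)\,\d s=\int_0^1b(t)\,\d t$. Moreover $b\ge0$ almost everywhere, and for all $\lambda>0$
\begin{equation}\label{bias}
\lambda\int_0^\infty e^{-\lambda t}b(t)\,\d t=\Ex\int_0^\infty e^{-\lambda r}\frac{q_\lambda}{\sqrt\rho}(X_r)\,\d r .
\end{equation}
\end{lemma}
{\bf Proof.} We have $\int_0^1R_T(s)\,\d s=\int_0^1\xi_1(X_t)\,\d t$. For every $x$, the variable $\xi_1(x)-\xi_t(x)$ has zero mean given the past at $t$. By continuity and \eqref{max} we may substitute $x=X_t$. This proves the first equality.

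Fix $z$ and $l$, and let $\Phi_y$ be the conditional mean of $e^{-\lambda\tau}$ given $L^+$ and $L^-(r)$, $r\le y$. It is the product of $\exp\{-u_\lambda(z-y)L^-(y)/2\}$ and a continuous process of finite variation. Hence $\d\Phi_y=-u_\lambda(z-y)\,\Phi_y\,\d N^-(y)$. By \eqref{rk}, for $x<z$,
$$
\Ex\,e^{-\lambda\tau}\bigl[\xi_\tau(z)-\xi_\tau(x)\bigr]=\Ex\,e^{-\lambda\tau}\int_0^\tau\frac{u_\lambda}{\sqrt\rho}(X_r)\,\1_{\{x<X_r<z\}}\,\d r .
$$
We integrate over $z>x$ and $l$ by \eqref{zl}, and let $x\to-\infty$. On the left we use \eqref{max} and dominated convergence, and on the right monotone convergence. This gives
$$
\int_0^\infty e^{-\lambda t}b(t)\,\d t=\Ex\int_0^\infty\frac{u_\lambda}{\sqrt\rho}(X_r)\int_r^\infty e^{-\lambda t}\1_{\{X_t>X_r\}}\,\d t\,\d r ,
$$
and \eqref{bias} follows from \eqref{green}.

Thus the Laplace transform of $b$ equals
$$
\int\frac1{\lambda/u_\lambda(y)+\lambda/v_\lambda(y)}\;\Ex\int_0^\infty e^{-\lambda r}\,\d L_r^y\;\ell(\d y).
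$$
By Krein's spectral representation \cite{KW}, each of the functions $1/u_\lambda(y)$ and $1/v_\lambda(y)$ has the form $c+\int_{[0,\infty)}(\lambda+r)^{-1}\Sigma(\d r)$, with $c\ge0$ and a positive measure $\Sigma$. Hence $\lambda/u_\lambda+\lambda/v_\lambda$ is a Bernstein function, and its reciprocal is completely monotone. Products and mixtures preserve complete monotonicity. By Bernstein's theorem and the uniqueness of the Laplace transform, $b\ge0$ almost everywhere. \hfill$\Box$

\medskip
We return to the theorem. By \eqref{max}, $\Ex\sup_sR_T(s)^2\le C$. So localization changes $\Ex\int_0^1R_T\,\d s$ by an arbitrarily small amount, and Lemma \ref{L5} shows that this mean is nonnegative in every model. The same bound gives uniform integrability, so (a) implies (b).

Assume (b), and localize. For $\lambda\ge1$, Lemma \ref{L5} gives
$$
e^{-\lambda(1-\delta)}J_{1-\delta}\le\lambda\int_0^\infty e^{-\lambda t}b(t)\,\d t\le\lambda\,\Ex\int_0^1R_T(s)\,\d s+Ce^{-\lambda}.
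$$
By \eqref{tail}, after averaging over $X_0$, we have $\limsup_nJ_1\le Ce^{-\lambda\delta}+e\sqrt\delta$. Let $\lambda\to\infty$ and then $\delta\to0$. We get $J_1\to0$, and Lemma \ref{L4} yields (c). Theorem \ref{T1} with $\Gamma(s)=s\wedge1$ shows that (c) implies (a).

Finally, (d) says that the average of $\kappa_{1-\delta}$ over $X_0$ tends to zero for every $\delta$. It follows from (c) by \eqref{kD}. Conversely, (d) gives $J_{1-\delta}\to0$. Then $J_1\to0$ by \eqref{tail}, and (c) follows by Lemma \ref{L4}. These last implications need no localization. \hfill$\Box$

\medskip
The condition (c) concerns the law of $\Delta_T$. The next theorem shows that it suffices to look at the observed value.

\begin{theorem}\label{T3}
For any closed set $B\subset C[0,1]$,
$$
\lim_{\eta\to0}\ \sup\ \Pb\bigl(R_T\in B,\ \Delta_T\le\eta\bigr)\le\Pb(w\in B),
$$
where the supremum is taken over all models satisfying ${\cal D}$, all initial laws and all $T>0$.
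\end{theorem}
In particular, let $\Pb\bigl(\int_0^1w^2\,\d s\ge c_\varepsilon\bigr)=\varepsilon$, and reject the hypothesis when $\int_0^1R_T^2\,\d s\ge c_\varepsilon$ and $\Delta_T\le\eta$. The size of this test is at most $\varepsilon+o(1)$ as $\eta\to0$, uniformly over all scalar diffusions and all observation times.

\medskip\noindent
{\bf Proof.} Take any sequence of models and any $\eta_n\to0$. We may assume that $X_0$ is deterministic, and we localize and normalize. Fix $\delta$. Let $\varepsilon_n\to0$ so slowly that, for large $n$, the constant of Lemma \ref{L2} satisfies $c(\varepsilon_n,\delta)>\eta_n$. Let $I=(y_-,y_+)$ be the largest interval around $0$ with $\kappa_{1-\delta}((y_-,0])\le\varepsilon_n$ and $\kappa_{1-\delta}([0,y_+))\le\varepsilon_n$. At a finite endpoint there is equality. So Lemma \ref{L2} gives
\begin{equation}\label{exit}
\Pb\bigl(X\hbox{ leaves }I\hbox{ before }1-\delta,\ \Delta_T\le\eta_n\bigr)\le2\varepsilon_n .
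\end{equation}
Also $J_{1-\delta}(I)\le4e\,\varepsilon_n$. By Lemma \ref{L4}, the largest $\ell$-measure of a subinterval of $I$ crossed in both directions before $1-\delta$ is $o_P(1)$.

Let $\tilde X$ be a diffusion which has the same coefficients on $I$ and coincides with $X$ until the exit from $I$. Outside $I$ we give it $\sigma=1$ and a constant outward drift $M_n$. For $M_n$ large enough, with probability at least $1-1/n$, the process $\tilde X$ does not move back by an $\ell$-distance $1/n$ between its exit and the time $1$. Hence $\tilde X$ satisfies (c) on $[0,1-\delta]$. By Theorem \ref{T2}, $\tilde Z_{1-\delta}\Longrightarrow w(\cdot\wedge(1-\delta))$.

By \eqref{exit}, on the event $\{\Delta_T\le\eta_n\}$ we have $Z_{1-\delta}=\tilde Z_{1-\delta}$, up to probability $2\varepsilon_n$. By \eqref{cmp} and \eqref{max}, the uniform distance between $R_T$ and $\tilde Z_{1-\delta}$ on this event tends to zero in probability when $n\to\infty$ and then $\delta\to0$. The portmanteau theorem gives $\limsup_n\Pb(R_T\in B,\ \Delta_T\le\eta_n)\le\Pb(w\in B)$. \hfill$\Box$

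\medskip
We now turn to the parametric hypothesis $S=S(\vartheta,\cdot)$, where $\vartheta$ belongs to an open subset of $\RR^d$. The gradient $\dot S(\vartheta,x)$ is continuous in $\vartheta$ and locally bounded. Let $\hat\vartheta$ be an estimator, and let $f(x)$ be a locally bounded weight. The basic choice is $f=1$. Put
$$
A(x)=\int_0^Tf(X_t)^2\1_{\{X_t\le x\}}\d t,\qquad A=A(\infty).
$$
Let $\Lambda$ be the lower triangular Cholesky factor of the observed information $\int_0^T\sigma(X_t)^{-2}(\dot S\dot S^*)(\hat\vartheta,X_t)\,\d t$. Define two processes on $[0,1]$ by
\begin{align*}
U_T\bigl(A(x)/A\bigr)&=\frac1{\sqrt A}\int_0^T\frac{f(X_t)\1_{\{X_t\le x\}}}{\sigma(X_t)}\bigl[\d X_t-S(\hat\vartheta,X_t)\,\d t\bigr],\\
H_T\bigl(A(x)/A\bigr)&=\frac{\Lambda^{-1}}{\sqrt A}\int_0^T\frac{f(X_t)\1_{\{X_t\le x\}}}{\sigma(X_t)}\,\dot S(\hat\vartheta,X_t)\,\d t .
\end{align*}
Divide $[0,1]$ into $d+1$ equal intervals. Let $e=(e_1,\dots,e_d)^*$ consist of the indicators of the first $d$ intervals, normalized in $L^2[0,1]$, and let $E(s)=\int_0^se(r)\,\d r$. We use a unitary transformation of the kind introduced in \cite{Kh16}:
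$$
V_T(s)=U_T(s)-\bigl[H_T(s)+E(s)\bigr]^*(I_d+C_T)^{-1}\int_0^1e\,\d U_T,\qquad C_T=\int_0^1e\,\d H_T^* .
$$
This statistic involves neither an invariant law nor a rate of convergence. We need the following regularity condition.

\medskip
${\cal R}.$ {\it There are nonrandom numbers $c_T>0$ and lower triangular matrices $D_T$ with positive diagonal which have the following properties. Here $h_\vartheta=D_T\dot S(\vartheta,\cdot)/\sigma$ and ${\rm I}_T=\int_0^T(h_\vartheta h_\vartheta^*)(X_t)\,\d t$.
\begin{itemize}
\item The quantities $(c_T^2A)^{-1}$, ${\rm I}_T^{-1}$ and $(I_d+C_T)^{-1}$ are $O_P(1)$.
\item $\hat\vartheta=\vartheta+D_T^*\hat u$, where $\hat u={\rm I}_T^{-1}\int_0^Th_\vartheta(X_t)\,\d W_t+o_P(1)$.
\item For every $M$, $\ \sup_{|u|\le M}\int_0^T|h_{\vartheta+D_T^*u}-h_\vartheta|^2(X_t)\,\d t=o_P(1)$.
\end{itemize}}
\noindent The last two properties hold trivially for the maximum likelihood estimator (MLE) in a family which is linear in $\vartheta$. For the MLE in regular ergodic models see \cite{Kut04}.

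\begin{theorem}\label{T4}
Let the conditions ${\cal D}$ and ${\cal R}$ be fulfilled, and let $g=(c_Tf,h_\vartheta)$ satisfy ${\cal A}_1$--${\cal A}_3$. Then in $C[0,1]$
$$
V_T\Longrightarrow V,\qquad V(s)=w(s)-E(s)^*\int_0^1e\,\d w .
$$
The law of $V$ depends only on $d$. Hence the tests based on $\int_0^1V_T(s)^2\d s$ and on $\sup_s|V_T(s)|$ are ADF.
\end{theorem}
{\bf Proof.} We give the index $0$ to the first coordinate of $g$, and the index $1$ to the block of the other $d$ coordinates. By ${\cal A}_1$ and ${\cal R}$, $\hat u=O_P(1)$. Taylor's formula, the Cauchy--Schwarz inequality and ${\cal R}$ give, uniformly in $x$,
\begin{align*}
c_T\sqrt A\;U_T\bigl(A(x)/A\bigr)&=\xi_T^0(x)-Q_T^{10}(x)^*\,{\rm I}_T^{-1}\xi_T^1(\infty)+o_P(1),\\
c_T\sqrt A\;H_T\bigl(A(x)/A\bigr)&=\Lambda_0^{-1}Q_T^{10}(x)+o_P(1).
\end{align*}
Here $\Lambda_0$ is the Cholesky factor of ${\rm I}_T=Q_T^{11}(\infty)$. We used that $D_T\Lambda$ is the Cholesky factor of ${\rm I}_T+o_P(1)$.

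By Theorem \ref{T1} and Skorokhod's representation, we may assume that $(Z_T,\Gamma_T)$ converges almost surely, along a subsequence, to a pair $(Z,\Gamma)$ with law in ${\cal C}$. By ${\cal A}_1$ we may take the convergence to be uniform on $[0,\infty)$. The processes $Z^0$ and $\Gamma^{10}$ are constant wherever $\Gamma^{00}$ is constant, so they are continuous functions of $\Gamma^{00}$. The convergence therefore remains uniform in the scale $A(x)/A$. Consequently
$$
(U_T,H_T)\Longrightarrow(U,H),\qquad U=w-H^*\gamma .
$$
Here $H$ is a function of $\Gamma$. Conditionally on $\Gamma$, the pair $(w,\gamma)$ is Gaussian, $w$ is a Wiener process, $\gamma\sim{\cal N}(0,I_d)$, and the covariance of $\gamma$ with $w(s)$ is $H(s)$.

By ${\cal R}$, the matrix $I_d+C$, where $C=\int e\,\d H^*$, is almost surely invertible. So $V_T$ converges to the process $\tilde V$ built from $(U,H)$ by the same formula.

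We now condition on $\Gamma$. The process $\tilde V$ is centered Gaussian, and $\int e\,\d\tilde V=0$. Let $\phi$ be a step function orthogonal to $e$, and define $y$ by $\int\phi\,\d H=(I_d+C^*)y$. Then $\int\phi\,\d\tilde V=\int(\phi-y^*e)\,\d U$, and the variance of this integral is
$$
\int(\phi-y^*e)^2\,\d s-\Bigl|\int(\phi-y^*e)\,\d H\Bigr|^2=\int\phi^2\,\d s+|y|^2-\bigl|(I_d+C^*)y-C^*y\bigr|^2=\int\phi^2\,\d s .
$$
Thus $\tilde V$ has the law of $V$ for every value of $\Gamma$ and along every subsequence. \hfill$\Box$

\medskip\noindent
{\bf Example 1.} {\it Recurrent processes.} Fix a recurrent model and a starting point, and let $T\to\infty$. We work in the natural scale. Let $g_0\in L^2(\rho\,\d y)$ be locally bounded, and put $n_T=\Ex L_{\sf e}^0$ and $g=g_0/\sqrt{n_T}$.

The variable $L_{\sf e}^0$ is exponential, so $L_T^0/n_T$ and its inverse are $O_P(1)$. The ratio ergodic theorem then gives ${\cal A}_1$. It also gives ${\cal A}_2$, because $t\mapsto\Ex L_t^0$ is concave and hence $\Ex(L_T^0-L_{(1-\delta)T}^0)\le\delta\,\Ex L_T^0\le e\delta\,n_T$. Excursions which leave $(-y,y)$ occur at the rate $1/y$ in local time, so $\sup_{t\le T}|X_t|=O_P(n_T)$. Since $\int_{-y}^y|g_0|\sqrt\rho\,\d x=o(\sqrt y)$ and $n_T\to\infty$, we obtain ${\cal A}_3$.

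In the ergodic case $n_T\asymp T$ and we can take $g_0=1$. So \eqref{adf} holds for every ergodic diffusion.

Theorem \ref{T4} applies, with $c_T=n_T^{-1/2}$ and $D_T=c_TI_d$, to null recurrent as well as ergodic models. Suppose that $f>0$, that $f$ and $\dot S/\sigma$ are square integrable for the invariant measure, that the information matrix is nonsingular, and that $\dot S/(\sigma f)$ is continuous. Then the first property in ${\cal R}$ holds. Indeed, the limit $H$ is nonrandom, and the coordinates of $H'$ are continuous on $(0,1)$ and orthonormal. The equality $(I_d+C)y=0$ would force $y^*H'=-y^*e$, which is possible only for $y=0$. The nondegeneracy of the censored information matrices, which is required in \cite{KK}, is not needed.

\medskip\noindent
{\bf Example 2.} {\it Transient processes.} Let $\d X_t=\vartheta\,r(X_t)\,\d t+\d W_t$, where $\vartheta\ne0$ and $r$ is any Borel function with values in a compact subset of $(0,\infty)$. The backward moves of $X$ are dominated by those of a Wiener process with constant drift, so they are $O_P(\ln T)$. With $f=1$, $c_T=D_T=T^{-1/2}$ and the MLE, all our conditions hold; note that $C_T>0$. Thus $R_T\Longrightarrow w$ and $V_T\Longrightarrow V$, although the normalized information need not converge.

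\medskip\noindent
{\bf Example 3.} {\it Ornstein--Uhlenbeck process.} Let $\d X_t=\vartheta X_t\,\d t+\d W_t$ and $X_0=0$, where $\vartheta$ may depend on $T$. Then $R_T\Longrightarrow w$ if and only if $|\vartheta|T\to\infty$.

If $\vartheta T$ is bounded along a subsequence, the rescaled process is contiguous to $w$ in both directions, and (c) fails. If $|\vartheta|T\to\infty$, scaling reduces the problem to $\vartheta=\pm1$ and $T\to\infty$. The case $\vartheta=-1$ is covered by Example 1. For $\vartheta=1$ the outward drift eventually exceeds $1$, and (c) follows as in Example 2.

With the MLE and $f=1$ we also have $V_T\Longrightarrow V$ in both cases. For $\vartheta=-1$ this is Theorem \ref{T4}. For $\vartheta=1$, the process $e^{-t}X_t$ has a nonzero limit. Hence $\sup_s|H_T(s)|\to0$ and $U_T=R_T+o_P(1)$, and Theorem \ref{T2} gives the convergence.

\section{Discussion}

At an inverse local time, formula \eqref{rk} shows that the marked empirical process of a recurrent diffusion is made of two exact Brownian motions, in the clock of occupation time. What can destroy the Wiener law at a fixed time is their dependence on the time elapsed. Lemma \ref{L3} bounds this dependence through the function $q$. Lemma \ref{L5} shows that the same function gives the bias exactly, and this is why the sufficient condition is also necessary. Deducing asymptotic independence from a vanishing bracket is the idea of the asymptotic Knight theorem \cite[XIII.2]{RY}. Here it is used in the space variable.

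We have proved necessity only for the simple hypothesis. It holds for the process $R_T$, and also for the single statistic $\int_0^1R_T\,\d s$, since the convergence of this statistic to ${\cal N}(0,1/3)$ implies (b). We do not claim that every other functional of $R_T$ detects the failure of (c). For the parametric hypothesis, the conditions of Theorem \ref{T4} are only sufficient.

The condition ${\cal A}_2$ cannot be dropped from Theorem \ref{T1}. Take $X_t=t+W_t$ and $g=(T^{-1/2},\,T^{-1/4}\1_{\{x>T\}})$. Then ${\cal A}_1$ and ${\cal A}_3$ hold. However, the bracket of the second coordinate is $(W_T/\sqrt T)_+ +o_P(1)$, so the first coordinate is not conditionally centered in the limit.

\end{document}
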